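# Sharp Budget Thresholds for Learned Error Bounds in Fokker-Planck PDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong et al. bound the worst-case error of a physics-informed neural network (PINN) for a Fokker-Planck equation by training further PINNs on its error. The bounds hold once these error networks are accurate enough. We determine what this accuracy costs for a one-dimensional, uniformly parabolic, time-periodic equation on long horizons. Let a wide tanh network be trained by gradient descent for time $\tau$, and its error network for time $\tau^\beta$. The first-order bound is false if $\beta<2$ and true if $\beta>2$. The conditions of the second-order bound have threshold exponent $10$. The same thresholds hold for optimally trained finite networks under a weight budget and, for a second equation, for arbitrary architectures under a Lipschitz budget. We also find the weakest condition for the second-order bound, which lowers its exponent from $10$ to $1+\epsilon$.

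## 1 Introduction

The probability density of a stochastic differential equation (SDE) solves the Fokker-Planck partial differential equation (FP-PDE). PINNs approximate this density by minimizing the residual of the equation. Safety applications also need a bound on the largest error at each time of interest.

Kong et al. [2025] obtain such bounds recursively. They train a second PINN on the error of the first, and possibly a third on the error of the second. One error network gives a *first-order* bound, and two give a *second-order* bound that can be arbitrarily tight. Both are conditional on the relative accuracy of the error networks. Kong et al. argue that the conditions are attainable because PINN training converges. They also report that the second-order conditions are very hard to meet, and their experiment on that bound uses a synthesized error function. This leaves open how much more an error network must cost than the network it certifies. In finite element theory, the analogous overhead is a constant factor.

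We show that for PINNs the overhead can be a power, and we compute the exponents. On a long horizon, a network can follow an oscillating density only up to a time that is logarithmic in its budget. Training then removes all of the probability mass before that time, at a constant rate. An error network detects half of the resulting error only if it follows the density twice as long, which squares the budget.

Our contributions are:

- the asymptotic shape, in the maximum norm, of every network in the recursion, under three models of training;
- the thresholds $2$ for the first-order bound, $(3+\sqrt5)/2$ for verifying it from the loss, and $10$ for the second-order conditions; and
- an optimal condition for the second-order bound, under which exponent $1+\epsilon$ gives a valid and arbitrarily tight bound.

**Related Work.** Dogra [2020] proposed estimating the error of a neural solver with a second network, and suggested that the two tasks are comparably difficult. Ainsworth and Dong [2021] and Wang and Lai [2024] use successive correction networks, and Krasowski et al. [2026] solve the error equation by finite differences. Other works convert residuals into error bounds through stability estimates [Mishra and Molinaro, 2023; Mukherjee et al., 2026; Huseynov et al., 2026]. We know of no earlier superlinear lower bound on the cost of a valid learned error bound.

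The conditions of Kong et al. resemble the saturation assumption for hierarchical finite element estimators [Bank and Smith, 1993]. Saturation can fail for data chosen against the discretization [Bornemann et al., 1996]. For the Poisson problem with small data oscillation, it holds after enlarging the space by a constant factor [Dörfler and Nochetto, 2002]. In our examples the coefficients and initial density are fixed and analytic.

The collapse of PINNs toward zero on long horizons is well documented [Leiteritz and Pflüger, 2021; Daw et al., 2023; Rohrhofer et al., 2023], and causal weighting is one remedy [Wang et al., 2024]. We prove an exact profile and rate for this collapse and derive its effect on certification.

## 2 Problem Formulation

Let $X=\mathbb R/2\pi\mathbb Z$. Densities, spatial integrals and $\|\cdot\|_2$ refer to the measure $dx/2\pi$. Put $P(y)=1+\frac12\cos y$. For a smooth phase $\Phi$ with $\Phi(0)=0$, consider the driven oscillator

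$$dx=\big(\Phi'(t)-\sin(x-\Phi(t))\big)\,dt+\sqrt{2+\cos(x-\Phi(t))}\;dW,\qquad x(0)\sim P.$$

Its density is $p(x,t)=P(x-\Phi(t))$, and its FP operator is

$$\mathcal D[u]=u_t+\Phi'u_x-p\,u_{xx}+(1-p)u.$$

We use the loss of Kong et al., with their weights $w_0=1$, $w_r=T$ and unlimited uniform samples:

$$\mathcal L(u)=\|u(\cdot,0)-P\|_2^2+\int_0^T\|\mathcal D[u](\cdot,t)\|_2^2\,dt.$$

The solution network $\hat p=\hat e_0$ is trained on $\mathcal L$. Write $u_i=\hat e_0+\dots+\hat e_i$ and $u_{-1}=0$. The $i$-th error is $e_i=p-u_{i-1}$. Its network $\hat e_i$ is trained on $\mathcal L(u_{i-1}+\hat e_i)$ with $u_{i-1}$ frozen. With $g^*(t)=\max_x|g(x,t)|$, define

$$\alpha_i=\frac{e_{i+1}^*}{\hat e_i^*},\qquad \gamma=\frac{\hat e_2^*}{\hat e_1^*},\qquad B_1=2\hat e_1^*,\qquad B_2=\frac{\hat e_1^*}{1-\gamma}.$$

Kong et al. show that $e_1^*<B_1$ if $\alpha_1<1$ (their Corollary 2). They show that $e_1^*\le B_2$ (their Theorem 1) if

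$$0<\alpha_1<1,\qquad 0<\alpha_2<1-\alpha_1,\qquad \alpha_2(1+\alpha_2)<\alpha_1^2. \tag{1}$$

**Budgets.** For $\omega=(w,v,b)$ in $\mathcal W=\{w\in\mathbb R^2:|w|\le1\}\times[-1,1]^2$, let

$$\sigma_\omega(x,t)=\tanh(w_1\cos x+w_2\sin x+vt+b).$$

Let $\mu$ be the uniform distribution on $\mathcal W$, and put $\theta=\arctan(\pi/4)$. We consider three meanings of a budget $\tau$, each with a time scale $R$.

- **(G) Gradient descent.** Here $\Phi(t)=t$. Networks are the infinite-width limits $u_c=\int c(\omega)\sigma_\omega\,d\mu$. The output weights $c\in L^2(\mu)$ are trained from zero by gradient descent, with step size at most the inverse Lipschitz constant of the gradient. The budget is the sum of the step sizes, and $R=(\log\tau)/(2\theta)$.
- **(W) Bounded weights.** Here $\Phi(t)=t$. Networks are finite sums $\sum_jc_j\sigma_{\omega_j}$ with $\omega_j\in\mathcal W$ and $\sum_j|c_j|\le\tau$. All parameters are trained, and $R=(\log\tau)/\theta$.
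- **(L) Arbitrary architecture.** Here $\Phi(t)=e^t-1$. Networks range over any dense linear subspace of $C^3(X\times[0,T])$, such as tanh networks of unrestricted width [Hornik, 1991]. Their Lipschitz constant in $(x,t)$ is at most $\tau$, and $R=\log\tau$.

In (W) and (L), training may return any network whose loss is within a factor $1+o(1)$ of the infimum allowed by its budget.

**Assumption 1.** The network $\hat e_i$ has budget $\tau_i=\tau^{\beta_i+o(1)}$, where $1=\beta_0\le\beta_1\le\beta_2$ are fixed. Limits are taken as $\tau\to\infty$ with $T/\log\tau\to\infty$.

**Problem 1.** Fix $s_0\in(0,1)$ and let $T'=[s_0R,R]$. Determine the exponents for which $B_1$ and $B_2$ bound the error on $T'$, and those for which their sufficient conditions hold there.

**Remark 1.** In (G), steps of order $1/T$ are allowed. If $T=\tau^{o(1)}$, for example $T=\log^2\tau$, the exponents therefore also count gradient steps.

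## 3 Error Characterization of Trained PINNs

We first describe every function with small loss, and then find how long a network can follow the density. All proofs are in Appendix A. Write $m(t)=\int_Xu(x,t)$ for the mass of $u$.

**Lemma 1.** There is an absolute constant $C$ such that every $u\in C^2$ satisfies

$$(1-m(0))^2+\int_0^Tm'(t)^2dt\le\mathcal L(u),\qquad (u-mp)^*(t)\le C\sqrt{\mathcal L(u)}\quad(1\le t\le T).$$

A function with small loss can thus be far from $p$ only through its mass. The next lemma shows that a nearly cheapest way of losing all mass must lose it linearly.

**Lemma 2.** Let $S\to\infty$ and $T/S\to\infty$. Suppose that $\limsup S\mathcal L(u)\le1$, and that $m(\kappa S)\to0$ for each fixed $\kappa>1$. Then $S\mathcal L(u)\to1$. Moreover, for each fixed $A$, $\big(u-(1-t/S)_+p\big)^*(t)\to0$ uniformly on $1\le t\le AS$.

Networks are forced to lose their mass because they cannot keep oscillating.

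**Lemma 3.** Let $S\to\infty$, $T/S\to\infty$ and $\mathcal L(u)=O(1/S)$. Then $m(\kappa S)\to0$ for each fixed $\kappa>1$ in both of the following cases.

(a) $\Phi(t)=t$, and $u(0,\cdot)$ is holomorphic on $|\arg t|<\theta$. For each $\theta'<\theta$ it satisfies $|u(0,t)|\le C_{\theta'}e^{(\theta+o(1))S}(1+|t|)$ on $|\arg t|\le\theta'$.

(b) $\Phi(t)=e^t-1$ and $|u_t|\le e^{(1+o(1))S}$.

For the converse, observe that $\mathcal D[ap+a']=a'+a''$ for any smooth $a(t)$. Fix $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$. Taking $a(t)=\chi(t/S)$ gives, for $T\ge S$,

$$V_S=\chi(t/S)\,p+S^{-1}\chi'(t/S),\qquad \mathcal L(V_S)=\frac1S\Big(\int_0^1\chi'^2+o(1)\Big). \tag{2}$$

The integral can be made arbitrarily close to $1$. The following lemma represents $V_S$ at the same exponential rate $\theta$ that appears in Lemma 3. Let

$$\|g\|_*=\sup_{x\in X,\;t\ge0}(1+t)\max_{j+k\le3}|\partial_x^j\partial_t^kg|.$$

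**Lemma 4.** Let $\Phi(t)=t$ and $\epsilon>0$. For large $S$ there is a real function $c$ on $\mathcal W$ with $\|c\|_\infty\le e^{(\theta+\epsilon)S}$ and $\|u_c-V_S\|_*=O(S^{-k})$ for every $k$.

These four lemmas determine each stage of the recursion.

**Theorem 1 (Error profile).** Under Assumption 1, in each of the three models and for $i=0,1,2$,

$$\mathcal L(u_i)=\frac{1+o(1)}{\beta_iR},\qquad u_i(x,t)=\Big(1-\frac t{\beta_iR}\Big)_+p(x,t)+o(1).$$

The second statement is uniform over $x\in X$ and $1\le t\le AR$, for each fixed $A$.

All the losses tend to zero. The relative error of $\hat p$ at time $sR\in T'$ is $s+o(1)$, so $\hat p$ is accurate near the start of $T'$ when $s_0$ is small.

**Remark 2.** Theorem 1 still holds if $\hat p$ is trained with the gradient regularizer $\int_0^T\|\nabla\mathcal D[\hat p]\|_2^2\,dt$ of Kong et al. It also holds in (G) if the features $\nabla_\omega\sigma_\omega$ are added, as in the neural tangent kernel [Jacot et al., 2018]. See Appendix A.5.

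## 4 Cost of the Existing Error Bounds

Subtracting consecutive profiles gives, uniformly for $t=sR\in T'$ and $i=1,2$,

$$e_i^*=\frac{3s}{2\beta_{i-1}}+o(1),\qquad \hat e_i^*=\frac{3s}2\Big(\frac1{\beta_{i-1}}-\frac1{\beta_i}\Big)+o(1),\qquad \alpha_i\to\frac{\beta_{i-1}}{\beta_i-\beta_{i-1}}. \tag{3}$$

The last limit is $+\infty$ when the exponents coincide. This yields our main result.

**Theorem 2 (Budget thresholds).** Under Assumption 1, in each model,

$$B_1/e_1^*\to2(1-1/\beta_1)\quad\text{uniformly on }T'.$$

For large $\tau$, the following hold at every time in $T'$.

(a) If $\beta_1<2$, then $B_1<e_1^*$, so the first-order bound is false. If $\beta_1>2$, then $\alpha_1<1$ and the bound is true.

(b) If $\beta_2<10$, Conditions (1) fail, whatever $\beta_1$ is. If $\beta_2>10$, they hold for $\beta_1=5/2$.

In particular, an error network with any constant multiple of the budget of $\hat p$ reports a vanishing fraction of the true error. A better optimizer does not help in (W) or (L), where training is already near-optimal. Later times do not help either: by Theorem 1, the threshold in (a) becomes $2s$ at $t=sR$ with $s>1$.

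**Verification from the Loss.** Proposition 1 of Kong et al. checks $\alpha_1<1$ by comparing a stability estimate for $e_2$ with $\min_t\hat e_1^*$. We consider the most favorable test of this kind. Let $C(t)$ be the smallest constant such that $(p-u)^*(t)\le C(t)\sqrt{\mathcal L(u)}$ for all smooth $u$. The test at time $t$ is

$$C(t)\sqrt{\mathcal L(u_1)}<\hat e_1^*(t). \tag{4}$$

**Proposition 1.** Under Assumption 1, in each model and for large $\tau$, test (4) fails throughout $T'$ if $\beta_1<(3+\sqrt5)/2$. It succeeds at $t=R$ if $\beta_1>(3+\sqrt5)/2$.

For exponents between $2$ and $2.618\ldots$, the first-order bound is therefore true, but this test cannot confirm it.

## 5 Optimal Condition for the Second-Order Bound

The exponent $2$ is a property of $B_1$ itself. The exponent $10$ comes from Conditions (1), which can be relaxed.

**Proposition 2.** Let $\hat p,\hat e_1,\hat e_2$ be any continuous functions with $\hat e_1^*(t),\hat e_2^*(t)>0$. If

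$$\alpha_2(t)\le\alpha_1(t)\quad\text{and}\quad\gamma(t)<1, \tag{5}$$

then $e_1^*(t)\le B_2(t)$. Conditions (1) imply (5).

Condition (5) allows both $\alpha_i$ to be large. The bound $B_2$ extrapolates a geometric series, as in the method of Aitken [1926], and this works even when each correction removes only a small part of the error.

**Theorem 3 (Nearly linear cost).** Under Assumption 1, let $1<\beta_1<\beta_2$ and $1+1/\beta_2>2/\beta_1$. In each model, uniformly on $T'$,

$$\frac{B_2}{e_1^*}\to\frac{(1-1/\beta_1)^2}{1-2/\beta_1+1/\beta_2}. \tag{6}$$

(a) For every $\epsilon>0$ there are exponents $\beta_1<\beta_2<1+\epsilon$ such that, for large $\tau$, condition (5) holds and $e_1^*\le B_2\le(1+\epsilon)e_1^*$ on $T'$.

(b) For all $a_2>a_1>0$ there are exponents such that $(\alpha_1,\alpha_2)\to(a_1,a_2)$ and, for large $\tau$, $0<B_2<e_1^*$ on $T'$.

Part (b) shows that the inequality $\alpha_2\le\alpha_1$ cannot be relaxed, even for trained networks. Part (a) shows that, in these examples, two error networks give a valid bound much more cheaply than one. Like (1), condition (5) involves unknown errors, and we do not claim a general method for checking it.

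| Requirement | Threshold exponent |
|---|---|
| $B_2$ valid and arbitrarily tight under (5) | $1$ |
| $B_1$ valid | $2$ |
| $B_1$ confirmed by test (4) at some time in $T'$ | $(3+\sqrt5)/2$ |
| Conditions (1) satisfied | $10$ |

## 6 Conclusion

We computed the cost of recursive error learning for two explicit FP-PDEs. The first-order bound of Kong et al. needs the square of the solver's budget, and their second-order conditions need its tenth power. An optimal condition reduces the latter cost to nearly linear.

These results are asymptotic and concern long horizons, so they do not contradict the conditional theorems or the experiments of Kong et al. Models (G) and (W) keep the first-layer parameters bounded, and model (L) uses an accelerating drift. Normalization penalties, causal weights and time marching change the objective and are not covered. Their certification cost remains open.

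## References

- M. Ainsworth and J. Dong. Galerkin neural networks: A framework for approximating variational equations with error control. *SIAM J. Sci. Comput.*, 43, 2021.
- A. C. Aitken. On Bernoulli's numerical solution of algebraic equations. *Proc. Roy. Soc. Edinburgh*, 46, 1926.
- R. E. Bank and R. K. Smith. A posteriori error estimates based on hierarchical bases. *SIAM J. Numer. Anal.*, 30, 1993.
- A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2, 2009.
- F. A. Bornemann, B. Erdmann, and R. Kornhuber. A posteriori error estimates for elliptic problems in two and three space dimensions. *SIAM J. Numer. Anal.*, 33, 1996.
- A. Daw, J. Bu, S. Wang, P. Perdikaris, and A. Karpatne. Mitigating propagation failures in physics-informed neural networks using retain-resample-release (R3) sampling. *ICML*, 2023.
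- A. S. Dogra. Error estimation and correction from within neural network differential equation solvers. arXiv:2007.04433, 2020.
- W. Dörfler and R. H. Nochetto. Small data oscillation implies the saturation assumption. *Numer. Math.*, 91, 2002.
- K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 4, 1991.
- I. Huseynov, A. Ahmadova, and A. Bashirov. Reliable error estimation for PINNs: Lower and upper a posteriori bounds. arXiv:2606.12050, 2026.
- A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.
- C.-W. Kong, L. Laurenti, J. McMahon, and M. Lahijanian. Error bounds for physics-informed neural networks in Fokker-Planck PDEs. *UAI*, 2025. arXiv:2410.22371.
- A. Krasowski, R. P. Klausen, A. Celik, S. Lapuschkin, W. Samek, and J. Naujoks. Building trust in PINNs: Error estimation through finite difference methods. arXiv:2603.15526, 2026.
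- R. Leiteritz and D. Pflüger. How to avoid trivial solutions in physics-informed neural networks. arXiv:2112.05620, 2021.
- H. N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation*, 8, 1996.
- S. Mishra and R. Molinaro. Estimates on the generalization error of physics-informed neural networks for approximating PDEs. *IMA J. Numer. Anal.*, 43, 2023.
- A. Mukherjee, M. Fitzsimmons, D. C. Del Rey Fernández, and J. Liu. Rigorous error certification for neural PDE solvers: From empirical residuals to solution guarantees. arXiv:2603.19165, 2026.
- F. M. Rohrhofer, S. Posch, C. Gößnitzer, and B. C. Geiger. On the role of fixed points of dynamical systems in training physics-informed neural networks. *TMLR*, 2023.
- S. Wang, S. Sankaran, and P. Perdikaris. Respecting causality for training physics-informed neural networks. *Comput. Methods Appl. Mech. Engrg.*, 421, 2024.
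- Y. Wang and C.-Y. Lai. Multi-stage neural networks: Function approximator of machine precision. *J. Comput. Phys.*, 504, 2024.

## A Proofs

Constants $C$ may change from line to line. They never depend on $\tau$, $S$ or $T$.

### A.1 Proof of Lemma 1

The spatial part of an FP operator is a divergence, so $m'=\int_X\mathcal D[u]$. Jensen's inequality gives the first claim.

Put $U(y,t)=u(y+\Phi(t),t)$. Then $U_t+HU$ is the residual in these coordinates, where

$$HU=-PU''+P''U=-\big(P^2(U/P)'\big)'.$$

On $L^2(dy/P)$, the operator $H$ is self-adjoint with quadratic form $\int P^2|(U/P)'|^2$ and has compact resolvent. Its kernel is spanned by $P$, and the orthogonal projection onto the kernel is $U\mapsto(\int U)P$. If $\int g=0$, the spectral theorem therefore gives

$$\|e^{-tH}g\|_2\le Ce^{-t/C}\|g\|_2,\qquad \|e^{-tH}g\|_{H^1}\le Ct^{-1/2}e^{-t/C}\|g\|_2.$$

On the circle, $\|\cdot\|_\infty^2\le C\|\cdot\|_2\|\cdot\|_{H^1}$. Hence $\|e^{-tH}g\|_\infty\le Ct^{-1/4}e^{-t/C}\|g\|_2$. This factor is square integrable on $(0,\infty)$ and bounded for $t\ge1$. Duhamel's formula for $U-mP$ and the Cauchy–Schwarz inequality give the second claim. ∎

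### A.2 Proof of Lemma 2

Fix $\kappa>1$ and put $t_0=\kappa S$. Since $m(0)\to1$ and $m(t_0)\to0$, Lemma 1 gives

$$0\le\int_0^T\Big(m'+\frac{\mathbf 1_{[0,t_0]}}{t_0}\Big)^2dt\le\mathcal L(u)+\frac{2(m(t_0)-m(0))+1}{t_0}=\mathcal L(u)-\frac{1+o(1)}{t_0}.$$

Thus $\liminf S\mathcal L(u)\ge1/\kappa$. For $t\le AS$, the same display and Cauchy–Schwarz give

$$|m(t)-(1-t/t_0)_+|\le\sqrt{A(1-1/\kappa)}+o(1).$$

Let $\kappa\downarrow1$ and apply the second part of Lemma 1. ∎

### A.3 Proof of Lemma 3

Put $t_0=\kappa S$. By Lemma 1, $m(t_0)=O(1)$, and for $1\le t\le T$,

$$u(0,t)=m(t_0)\,p(0,t)+O\Big(\sqrt{(1+|t-t_0|)/S}\Big). \tag{7}$$

**(a)** Choose $\theta'<\theta$ and $\delta>0$ with $\kappa(\theta'-\delta/2)>\theta$. Let $Z$ be a centered Gaussian variable with variance $1/(\delta t_0)$, and define

$$I=\mathbb E\big[u(0,t_0e^Z)\,e^{-it_0Z}\big].$$

Shift the Gaussian integral to $\operatorname{Im}Z=-\theta'$. The oscillating factor then has modulus $e^{-t_0\theta'}$. The modulus of the Gaussian density grows by $e^{\delta t_0\theta'^2/2}\le e^{\delta t_0/2}$. Hence

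$$|I|\le Ct_0\exp\big((\theta+o(1))S-t_0(\theta'-\delta/2)\big)\to0.$$

Next, evaluate $I$ on the real line. The event $|Z|>A$ contributes at most $Ct_0e^{(\theta+o(1))S-\delta t_0A^2/4}$, which tends to zero for a large fixed $A$. On $|Z|\le A$, we eventually have $t_0e^Z\in[1,T]$, and the error in (7) is $O(|Z|^{1/2}+S^{-1/2})$. Therefore

$$I=m(t_0)\,\mathbb E\big[(1+\tfrac12\cos(t_0e^Z))\,e^{-it_0Z}\big]+o(1).$$

Write $Z=\xi/\sqrt{\delta t_0}$ with $\xi$ standard normal. For each value of $\xi$,

$$t_0e^Z=t_0+t_0Z+\xi^2/(2\delta)+o(1).$$

Dominated convergence lets us drop the last term. Expand the cosine into exponentials. The terms that retain a factor $e^{-it_0Z}$ or $e^{-2it_0Z}$ vanish in the limit by the Riemann–Lebesgue lemma. What remains is

$$I=\tfrac14m(t_0)e^{it_0}\,\mathbb E\,e^{i\xi^2/(2\delta)}+o(1)=\tfrac14m(t_0)e^{it_0}(1-i/\delta)^{-1/2}+o(1).$$

Since $I\to0$, we obtain $m(t_0)\to0$.

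**(b)** On $[t_0,t_0+2\pi e^{-t_0}]$ the phase advances by at least $2\pi$, so $p(0,t)$ takes both values $1/2$ and $3/2$. On this interval $u(0,t)$ changes by at most $2\pi e^{(1+o(1))S-t_0}\to0$. Equation (7) gives $m(t_0)\to0$. ∎

### A.4 Proof of Lemma 4

For real $|b'|\le2$, the poles of $s\mapsto\tanh(s+b')$ have modulus at least $\pi/2$ and make an angle of at least $\theta$ with the real axis. Consequently, for $|\arg(\pm s)|\le\theta'<\theta$ and $j\ge1$,

$$|\tanh(s+b')|\le\frac C{\theta-\theta'},\qquad|\tanh^{(j)}(s+b')|\le\frac{C_je^{-|s|}}{(\theta-\theta')^{j+1}}. \tag{8}$$

Call a function *negligible* if its $\|\cdot\|_*$ norm is $O(S^{-k})$ for all $k$. We allow complex output weights and take real parts at the end. Put $\partial_+=\partial_{w_1}+i\partial_{w_2}$, so that $\partial_+\sigma_\omega=e^{ix}\partial_b\sigma_\omega$.

**Step 1: Decomposition.** We have

$$V_S=g_0(t)+\tfrac12\operatorname{Re}\big[e^{ix}\chi(t/S)e^{-it}\big],\qquad g_0=\chi(t/S)+S^{-1}\chi'(t/S).$$

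Fix $\psi\in C_c^\infty(-1,1)$ equal to $1$ on $[-\frac12,\frac12]$. Choose $n$ so that $\lambda_0=2^{-n}S\in[S^{1/8},2S^{1/8})$, and write

$$1=\psi(t/\lambda_0)+\sum_{j=1}^{n-1}\big[\psi(2^jt/S)-\psi(2^{j+1}t/S)\big]+\big[1-\psi(2t/S)\big].$$

On $t\ge0$, this splits $\chi(t/S)e^{-it}$ into $g_1=\psi(t/\lambda_0)\chi(t/S)e^{-it}$ and $O(\log S)$ pieces

$$g(t)=a(t/\lambda)e^{-it},\qquad\lambda_0\le\lambda\le S.$$

The amplitudes $a$ are supported in $[\frac14,1]$ and bounded in each $C^k$, uniformly over all pieces and all $S$. It suffices to approximate $g_0$, $e^{ix}g_1$ and each $e^{ix}g$.

**Step 2: The functions $g_0$ and $e^{ix}g_1$.** We produce polynomials by differentiating neurons in their parameters, an idea used by Mhaskar [1996]. For $\ell=0,1$ take $\Lambda=S,\lambda_0$, respectively. The function

$$\tilde g(y)=g_\ell(\Lambda\operatorname{artanh}y)/(1-y^2)$$

is supported in $|y|\le\tanh1$ and satisfies $\|\tilde g\|_{C^k}\le C_kS^{k/8}$. Let $N=\lceil S^{1/4}\rceil$. Jackson's theorem, applied to $\tilde g'''$, gives a polynomial $Q$ of degree at most $N$ such that, for each $k>3$,

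$$\|\tilde g-Q\|_{C^3[-1,1]}\le C_kN^{3-k}S^{k/8}.$$

Thus $g_\ell(t)-\operatorname{sech}^2(t/\Lambda)\,Q(\tanh(t/\Lambda))$ is negligible. Since $Q$ is bounded on $[-1,1]$, its coefficients have absolute sum at most $C^N$.

The functions $q_j=\operatorname{sech}^2\tanh^j$ satisfy $q_0=\tanh'$ and $q_{j+1}=(jq_{j-1}-q_j')/(j+2)$. By induction, $q_j$ is a combination of $\tanh',\dots,\tanh^{(j+1)}$ with absolute coefficient sum at most $1$. Up to a negligible error, $e^{i\ell x}g_\ell$ is therefore a combination, with absolute coefficient sum at most $C^N$, of

$$e^{i\ell x}\tanh^{(j)}(t/\Lambda)=\partial_+^\ell\partial_b^{j-\ell}\sigma_\omega\big|_{\omega=(0,1/\Lambda,0)},\qquad1\le j\le N+1.$$

Replace evaluation at this point by an average over the ball of radius $h=e^{-N^2}$ around it, which lies in $\mathcal W$. Use the standard bump function, whose derivatives of order $k$ are at most $C^{k+1}(k!)^2$ before rescaling.

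Cauchy's estimate gives $|\tanh^{(k)}(s)|\le Ck!\,e^{-2|s|}$ for real $s$ and $k\ge1$. So averaging causes an error of norm at most $hC^N(N+5)!\,S^2$, which is negligible. Integrating by parts in $\omega$ yields a network $u_c$ with $\|c\|_\infty\le e^{CN^3}=e^{o(S)}$.

**Step 3: An entire approximation of $g$ in logarithmic time.** Fix $0<\delta<\min(\frac14,\frac\epsilon3)$. Let $\hat g(\xi)$ be the Fourier transform of $s\mapsto g(\lambda e^s)=a(e^s)e^{-i\lambda e^s}$. Its phase has derivative $-\lambda e^s-\xi$, where $\frac14\le e^s\le1$. Repeated integration by parts gives $|\hat g(\xi)|\le C_k(\lambda+|\xi|)^{-k}$ outside $[-(1+\delta)\lambda,-\lambda/8]$. Define the entire functions

$$Y(s)=\sqrt{\frac{\delta\lambda}{2\pi}}\int_{-3}^3e^{-\delta\lambda(s-s')^2/2}ds',\qquad \Gamma(s)=\frac{Y(s)}{2\pi}\int_{-(1+\delta)\lambda}^{-\lambda/8}\hat g(\xi)e^{i\xi s}d\xi.$$

On $[-2,0]$, which contains the support of $g(\lambda e^s)$, the function $Y-1$ is exponentially small in $C^3$. On the real line, $Y$ and its first three derivatives are bounded by $C\lambda^2e^{-\delta\lambda(|s|-3)_+^2/4}$. It follows that $\Gamma(\log(t/\lambda))-g(t)$ is negligible.

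Estimating both integrals directly gives, for real $s$ and $\phi$,

$$|\Gamma(s+i\phi)|\le C\lambda\,e^{\lambda E(\phi)}e^{-\delta\lambda(|s|-3)_+^2/2},\qquad E(\phi)=\max\{(1+\delta)\phi,\ \phi/8\}+\delta\phi^2/2. \tag{9}$$

**Step 4: Recovering $g$ from one pole.** Now put $h=e^{-\sqrt\lambda}$, $r=1-h$ and $\zeta=2r+i\pi/2$, so that $\arg\zeta=\theta+O(h)$. Define

$$F(s)=\tanh s-\tanh(s-2r),\qquad K(v)=\frac{i\zeta}{2\pi}\,\Gamma\Big(\log\frac\zeta{\lambda v}\Big).$$

By (9), on each ray $\arg v=\phi\in[0,1]$,

$$\int\big(|v|^{-1}+|v|^3\big)|K(v)|\,\frac{d|v|}{|v|}\le C\lambda^2e^{\lambda E(\arg\zeta-\phi)}. \tag{10}$$

Since $\theta<1<\arctan(3\pi/4)$, the only pole of $F$ in $0\le\arg s\le1$ is $\zeta$, with residue $-1$. Rotate the contour; the arcs at $0$ and $\infty$ vanish by (9). For $t>0$ this gives

$$\int_0^\infty F(vt)K(v)\frac{dv}v=\Gamma\Big(\log\frac t\lambda\Big)+\int_{\arg v=1}F(vt)K(v)\frac{dv}v.$$

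On the new ray, $F$ and its derivatives decay exponentially, so $\|F(v\,\cdot)\|_*\le C(|v|^{-1}+|v|^3)$. Also $\arg\zeta-1\in[-\frac12,-\frac14]$, because $\theta\approx0.666$. Hence $E(\arg\zeta-1)\le-\frac1{32}+\frac\delta8<0$, and the last integral is negligible by (10). The left side therefore equals $g(t)$ up to a negligible error.

**Step 5: Realization by a network.** Let $\nu$ be the law of $(w,b)$, where $b=-r$ and $w$ consists of two coordinates of a uniform point on the sphere of radius $r$ in $\mathbb R^3$. By Archimedes' theorem, $w_1\cos x+w_2\sin x$ is uniform on $[-r,r]$ for every $x$. Thus

$$2r\int\partial_+\sigma_{(w,v,b)}\,d\nu=e^{ix}F(vt).$$

Define

$$I_{w,b}=2r\int_0^\infty\partial_+\sigma_{(w,v,b)}\,K(v)\frac{dv}v.$$

By Step 4, $\int I_{w,b}\,d\nu-e^{ix}g$ is negligible. It remains to smooth $\nu$ and to restrict $v$ to $[0,1]$.

For $|w|,|b|\le1$, the contour in $I_{w,b}$ can be rotated to $\arg v=\theta-1/\lambda$ without meeting a pole. There $\lambda E(\arg\zeta-\arg v)=O(1)$. So (8) and (10) give $\|\nabla_{w,b}I_{w,b}\|_*\le\lambda^C$. Convolve $\nu$ with a bump of radius $h$. The resulting density $\varrho$ is supported in $\{|w|\le1,|b|\le1\}$ and satisfies $|\nabla\varrho|\le Ch^{-4}$. Replacing $\nu$ by $\varrho$ causes an error of norm at most $h\lambda^C$, which is negligible.

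For real $v>1$, the real part $s$ of $\log(\zeta/(\lambda v))$ satisfies $|s|\ge\log\lambda-1$, and $\|\partial_+\sigma_\omega\|_*\le Cv^3$. By (9), this range contributes at most $\exp(C\lambda-\lambda\log^2\lambda/C)$, so we discard it.

Integrating by parts in $w$ now gives a network with output weights

$$c(w,v,b)=-2r\,\mathrm{vol}(\mathcal W)\,\partial_+\varrho(w,b)\,\frac{K(v)}v\,\mathbf 1_{\{v>0\}}.$$

For large $\lambda$ we have $E(\arg\zeta)\le\theta+\delta$, so

$$\|c\|_\infty\le Ch^{-4}\lambda^2e^{(\theta+\delta)\lambda}\le e^{(\theta+2\delta)S}.$$

Summing over the $O(\log S)$ pieces and adding the networks from Step 2 proves the lemma. ∎

### A.5 Proof of Theorem 1 and Remark 2

We use induction on $i$, with $S=\beta_iR$.

In (G), write $u_i=u_{c_i}$ and $J(c)=\mathcal L(u_c)$. Stage $i$ is gradient descent on the convex function $J$, started at $c_{i-1}$, with $c_{-1}=0$. An admissible step of size $\eta$ from $c'$ to $c''$ satisfies, for every $c$,

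$$2\eta\big(J(c'')-J(c)\big)\le\|c'-c\|^2-\|c''-c\|^2$$

[Beck and Teboulle, 2009, Lemma 2.3]. Taking $c=c'$ shows that $J$ never increases. Summing over the steps then gives

$$2\tau_i\big(J(c_i)-J(c)\big)+\|c_i-c\|^2\le\|c_{i-1}-c\|^2. \tag{11}$$

*Size of $u_i$.* In (G), taking $c=c_{i-1}$ in (11) gives $\|c_i-c_{i-1}\|^2\le2\tau_iJ(0)$, where $J(0)=\|P\|_2^2$. Hence $\|c_i\|\le e^{(\theta+o(1))S}$. In (W), the output weights of $u_i$ have absolute sum at most $e^{(\theta+o(1))S}$. In both cases, (8) gives the sector bound in Lemma 3(a). In (L), the Lipschitz constant of $u_i$ is at most $e^{(1+o(1))S}$, as Lemma 3(b) requires.

*Loss of $u_i$.* We claim that $\limsup S\mathcal L(u_i)\le1$. If $i\ge1$ and $\beta_i=\beta_{i-1}$, this follows from the previous stage, because $\mathcal L(u_i)\le(1+o(1))\mathcal L(u_{i-1})$.

Otherwise, fix $\epsilon\in(0,1)$, put $S'=(1-\epsilon)S$, and choose $\chi$ with $\int_0^1\chi'^2<1+\epsilon$. In each model, (2) leads to a network $\tilde u$ with $\mathcal L(\tilde u)\le(1+\epsilon)/S'$.

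- In (G), approximate $V_{S'}$ by Lemma 4, with tolerance $\epsilon\theta/2$ in the exponent. Here $\sqrt{\mathcal L(u_c)}\le\sqrt{\mathcal L(V_{S'})}+C\|u_c-V_{S'}\|_*$ for every $T$.
- In (W), approximate this integral network in $C^3(X\times[0,T])$ by a finite sum with $\sum_j|c_j|\le\|c\|_\infty$.
- In (L), approximate $V_{S'}$ by density. Its Lipschitz constant is at most $Ce^{S'}$.

Measure the cost of a network by $\|c\|^2$, by $\sum_j|c_j|$, or by its Lipschitz constant, respectively. Both $\tilde u$ and $u_{i-1}$, and hence their difference, have cost $O(\tau^{\beta_i-\epsilon'})$ for some $\epsilon'>0$.

In (W) and (L), the difference $\tilde u-u_{i-1}$ is thus admissible at stage $i$. In (G), inequality (11) gives $\mathcal L(u_i)\le\mathcal L(\tilde u)+\tau^{-\epsilon'+o(1)}$. In all three cases $\limsup S\mathcal L(u_i)\le(1+\epsilon)/(1-\epsilon)$. Letting $\epsilon\downarrow0$ proves the claim.

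Lemmas 3 and 2 now give the theorem.

For Remark 2, the regularizer of $V_S$ equals $\int(a''+a''')^2dt=O(S^{-3})$ with $a=\chi(t/S)$, and all our approximations control three derivatives. So the same comparison applies to the regularized loss. Adding the features $\nabla_\omega\sigma_\omega$ leaves $\tilde u$ available, and multiplies the sector bound by at most $C_{\theta'}(1+|t|)$, which Lemma 3(a) permits. ∎

### A.6 Proof of Theorem 2

Since $p^*=3/2$, Theorem 1 gives (3). The limit of $B_1/e_1^*$ and part (a) follow.

For (b), suppose that (1) holds at some time in $T'$ for arbitrarily large $\tau$. Then the limits $a_i$ of $\alpha_i$ are finite and positive, and

$$a_1\le1-a_2,\qquad a_2(1+a_2)\le a_1^2\le(1-a_2)^2.$$

The second chain gives $a_2\le1/3$. By (3),

$$\beta_2=\Big(1+\frac1{a_1}\Big)\Big(1+\frac1{a_2}\Big)\ge\Big(1+\frac1{1-a_2}\Big)\Big(1+\frac1{a_2}\Big)=1+\frac2{a_2(1-a_2)}\ge10.$$

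Conversely, $\beta_1=5/2$ and $\beta_2>10$ give $a_1=2/3$ and $0<a_2<1/3$. These values satisfy (1) strictly. ∎

### A.7 Proof of Proposition 1

Lemma 1 and Cauchy–Schwarz give $|1-m(t)|\le\sqrt{(1+t)\mathcal L(u)}$, and hence $C(t)\le\frac32\sqrt{1+t}+O(1)$ for $t\ge1$. The function $V_S$ with $S=t$ vanishes at time $t$, so its error there is $3/2$. By (2), it follows that $C(t)=(\frac32+o(1))\sqrt t$ as $t\to\infty$.

At $t=sR\in T'$, the right side of (4) divided by the left side is therefore

$$\sqrt s\,\big(\sqrt{\beta_1}-1/\sqrt{\beta_1}\big)+o(1),$$

uniformly in $s$. The main term is largest at $s=1$. There it increases with $\beta_1$ and equals $1$ at $\beta_1=(3+\sqrt5)/2$. ∎

### A.8 Proof of Proposition 2

Dividing $e_2^*\le\hat e_2^*+e_3^*$ by $\hat e_1^*$ gives $\alpha_1\le\gamma(1+\alpha_2)\le\gamma(1+\alpha_1)$. Hence $(1+\alpha_1)(1-\gamma)\le1$, and

$$e_1^*\le\hat e_1^*+e_2^*=(1+\alpha_1)\hat e_1^*\le B_2.$$

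Under (1), we have $\alpha_2<\alpha_1^2<\alpha_1$. Also $\hat e_2^*\le e_2^*+e_3^*$ gives $\gamma\le\alpha_1/(1-\alpha_2)<1$. ∎

### A.9 Proof of Theorem 3

By (3), $\gamma\to(1/\beta_1-1/\beta_2)/(1-1/\beta_1)$, which is less than $1$ by hypothesis. Substitution gives (6). The limit in (6) increases strictly with $\beta_2$ and equals $1$ at $\beta_2=\beta_1^2$. By (3), the limit of $\alpha_2$ is smaller than that of $\alpha_1$ exactly when $\beta_2>\beta_1^2$.

For (a), choose $\beta_1>1$ with $\beta_1^2<1+\epsilon$, and then take $\beta_2$ slightly larger than $\beta_1^2$.

For (b), take $\beta_1=1+1/a_1$ and $\beta_2=\beta_1(1+1/a_2)<\beta_1^2$. The denominator in (6) then exceeds $(1-1/\beta_1)^2>0$, so the limit lies in $(0,1)$. ∎
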